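\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\peq}{\mathrel{{+}{=}}}
\newcommand{\meq}{\mathrel{{-}{=}}}

\title{Integer Addition Planning Is Polynomial with Two Actions\\ and Undecidable with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numeric planning is undecidable even if every effect adds a constant to an integer register and every precondition compares a register with a constant. In this paper, we determine how many ground actions this takes, not counting the goal. We first show that with two actions and any number of registers, plan existence is decidable in polynomial time. A cheapest plan under non-negative action costs can also be computed in polynomial time, written as a system of nested macros. We then show that three actions make the problem undecidable. This holds for one fixed domain, with three registers and two preconditions per action, and one fixed initial situation. The only input is a single integer in the goal.
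\end{abstract}

\section{Introduction}
In classical planning, a task with few ground actions is easy. The state reached by a list of STRIPS actions depends only on the order of their last occurrences. A task with three actions therefore has at most $16$ reachable states, however many propositions it uses.

With additive effects, what matters is how often each action has occurred. \citet{hl23} build their analysis of \emph{integer addition planning} (IAP) on these counts, and they distinguish two kinds of repetition. \emph{Linear} repetitions lengthen a block of equal actions and can be computed by integer linear programming (ILP). \emph{Boolean} repetitions bring an action back at another place in the plan and have to be searched for. They trace the undecidability of IAP to the second kind. They also observe that two actions, filling a glass and drinking from it, can already need arbitrarily many Boolean repetitions. They propose to handle such cycles by concatenating actions, and ask for a sharper picture of where decidability ends.

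We give an exact answer in terms of the number of actions. Once plans are described by counts, this number is the dimension of the problem. A plan over $n$ actions is a monotone path in $\N^n$, and each of the $n$ directions may be used inside one convex polyhedron. Additional registers only add facets to these polyhedra. Not counting the goal as an action, we prove the following.
\begin{itemize}
\item With \emph{two} actions, IAP is decidable in polynomial time, and nested concatenation always gives a cheapest plan a description of polynomial size (Theorem~\ref{th:two}).
\item With \emph{three} actions, IAP is undecidable, even for one fixed domain with three registers (Theorem~\ref{th:three}). In this domain, neither the number of blocks in a plan nor the size of a plan with concatenations has a computable bound (Corollary~\ref{cor:bound}).
\end{itemize}

The usual way to prove undecidability is to spend at least one action on each instruction of a counter machine. With three actions there is no room for this. Our domain consists of a $3\times 3$ matrix of effects and six bounds, and all its plans have the form $(a^+b^+c^+)^Tg$. We store the program in the digits of the matrix entries. In each round, the lengths of the $a$-block and the $b$-block choose two digits. The $c$-block then has to stop inside a narrow interval, which is possible exactly if the most recent digits satisfy one linear inequality. The chosen digits accumulate in two numbers with bases $\lambda$ and $\lambda^2$, and the goal compares these numbers. This makes one stream of digits a half-speed copy of the other, which is enough to simulate a queue.

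\textbf{Paper outline:} Section~\ref{sec:iap} fixes the planning formalism, and Section~\ref{sec:two} solves the case of two actions. Section~\ref{sec:window} shows that a single inequality on two streams of bits can carry an arbitrary computation. Section~\ref{sec:three} realizes this inequality with three actions.

\section{Related Work}
IAP is the integer form of the restricted tasks of \citet{h03}, and its undecidability goes back to \citet{h02}. Decidable fragments have been obtained from the causal structure \citep{sgj23}, from sign restrictions \citep{db24}, and from the way actions violate each other's preconditions \citep{hl23,hl24}. The number of variables has also been studied. Three numeric variables give undecidability \citep{h02}, and so do two numeric variables with one propositional variable \citep{ghjs23}. \citet{hl25} report that two numeric variables alone are decidable. Given their result, our domain is minimal in its number of registers as well, but none of our proofs depends on it.

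The closest results on the number of actions that we know come from small universal machines. \citet{k96} gives a universal register machine with $22$ instructions. Building on his work, \citet{ipv13} obtain weakly universal Petri nets with inhibitor arcs that have $21$ transitions, and each such transition is an IAP action. Our actions are more general than these transitions, since they use negative values and non-zero upper bounds. Two recent preprints prove that termination of linear constraint loops over the integers is undecidable \citep{loops1,loops2}. One round of our domain is a step of such a loop, but we ask about reachability, and the step has to be carried out by three constant translations.

Several ideas that we use are known. Multiplication by repeated transfer between registers is due to \citet{m67} and is compiled into restricted tasks by \citet{ghjs23}. Comparing two strings through the numbers they denote is familiar from \citet{p70}. \citet{jo10} compute with sums and intersections of sets of numbers, and \citet{ctt92} study the sequences generated by a single threshold rule with memory. Section~\ref{sec:window} combines ideas of these two kinds. The greedy step in Section~\ref{sec:two} is a persistence argument in the sense of \citet{lr78}. The link between digital lines and Euclid's algorithm is classical \citep{l02}, and \citet{gj08} use macros to output exponentially long propositional plans in polynomial time.

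The only algorithmic result that we import is the theorem of \citet{l83}: for each fixed $d$, an ILP with $d$ variables can be solved to optimality in time polynomial in its binary size.

\section{Integer Addition Planning}\label{sec:iap}
We follow \citet{hl23}, with both lower and upper bounds as preconditions. All numbers are written in binary, and $\N$ contains $0$.

\begin{definition}
An \emph{integer addition action description} (IAD) $\A=(A,R,\sigma,\pi^\ge,\pi^\le)$ consists of finite sets $A$ of actions and $R$ of registers, effects $\sigma:A\times R\to\Z$, and bounds $\pi^\ge,\pi^\le:A\times R\to\Z\cup\{\pm\infty\}$. A \emph{situation} is a function $S:R\to\Z$. An action $e$ is \emph{applicable} in $S$ iff $\pi^\ge(e,r)\le S(r)\le\pi^\le(e,r)$ for all $r\in R$. Applying it adds $\sigma(e,r)$ to each register $r$. Each finite bound is called a \emph{precondition}.
\end{definition}

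\begin{definition}
An action list is \emph{executable} from $S$ iff each of its actions is applicable in the situation produced by the earlier ones. For an initial situation $S_0$ and a goal action $g\in A$, the IAP $\{S_0\to g\}_\A$ is the set of lists that are executable from $S_0$ and end with $g$. Its elements are the \emph{plans}. The IAP \emph{has $n$ actions} iff $|A\setminus\{g\}|=n$.
\end{definition}

A plan can be cut after its first $g$, so we assume that $g$ occurs only at the end. We write lists as words. A \emph{block} is a maximal factor $e^j$ with $j\ge1$ and $e\ne g$. The values of the registers change linearly along a block. Hence $e^j$ is executable iff the preconditions of $e$ hold before its first and before its last step. For a fixed sequence of block labels, finding the block lengths is therefore an ILP.

\begin{definition}
A \emph{macro system} is a list of definitions of words $M_1,\dots,M_k$. Each $M_i$ is an action, a concatenation $M_jM_{j'}$, or a power $M_j^t$, where $j,j'<i$ and $t\in\N$ is written in binary. The system \emph{represents} the word $M_k$.
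\end{definition}

\begin{example}\label{ex:water}
We vary the drinking example of \citet{hl23}. Register $r$ holds the amount of water in a jug, and register $d$ counts drinks. Both are initially $0$. Writing actions as pairs of preconditions and effects, let
\[
a:=(\{[r\le2]\},\{[r\peq5]\}),\qquad b:=(\{[r\ge3]\},\{[r\meq3],[d\peq1]\}),\qquad g:=(\{[d\ge5k]\},\emptyset).
\]
The shortest plan has $6k$ blocks. It is $M_3^kg$, where $M_1=ab$, $M_2=M_1b$ and $M_3=M_1M_2^2$.
\end{example}

\section{Two Actions}\label{sec:two}
Let $A=\{a,b,g\}$. We identify $a$ and $b$ with the vectors $(1,0)$ and $(0,1)$. A word over $\{a,b\}$ is then a path that starts at the origin. A point $z=(z_a,z_b)$ determines the situation, and its \emph{level} is $|z|:=z_a+z_b$. Points are compared componentwise. A \emph{turn} is a point where one block ends and the next begins.

\subsection{The Corridor}
Each precondition is an inequality $h(z)\ge0$, where $h$ is affine with integer coefficients. Let $h_a$ and $h_b$ be its slopes. We call $h$ \emph{rising} if $h_a,h_b\ge0$, \emph{falling} if $h_a,h_b\le0$, and \emph{mixed} if $h_ah_b<0$.

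\begin{definition}
For a mixed precondition $h$ of $e\in\{a,b\}$, the \emph{wall} of $h$ is $\hat h:=h-\min(0,h_e)$. It is an \emph{$a$-wall} if $h_a<0$ and a \emph{$b$-wall} if $h_b<0$. The \emph{corridor} $\C$ is the convex set of points at which all walls, of both actions, are non-negative. A level $t$ is \emph{blocked} iff there is $z\in\Z^2$ with $|z|=t$ such that some $a$-wall is negative at $z+a$ and some $b$-wall is negative at $z+b$.
\end{definition}

By definition, $\min(\hat h(z),\hat h(z+e))=h(z)$. This has two consequences. First, a step with both ends in $\C$ satisfies all mixed preconditions of its action. Second, every turn of an executable path lies in $\C$, since it is an end of an executable $a$-step and of an executable $b$-step.

\textit{In Example~\ref{ex:water}, we have $r=5z_a-3z_b$, and the corridor is $0\le r\le7$. No level is blocked. If the precondition of $a$ is tightened to $[r\le1]$, then the point $(1,1)$, where $r=2$, blocks level $2$.}

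For integer points $p\le q$ in $\C$, the \emph{greedy path} from $p$ to $q$ moves from $z$ to $z+a$ if $z+a\in\C$ and $z+a\le q$, and to $z+b$ otherwise, until it reaches level $|q|$.

\begin{lemma}\label{lem:corridor}
Let $p\le q$ be integer points in $\C$. If some path from $p$ to $q$ stays in $\C$, then no level $t$ with $|p|\le t<|q|$ is blocked. If no such level is blocked, then the greedy path stays in $\C$ and ends in $q$.
\end{lemma}
\begin{proof}
Suppose that $z$ blocks level $t$. Every integer point of level $t+1$ has the form $z+a+s(a-b)$ or $z+b+s(b-a)$ with $s\in\N$. The $a$-walls decrease in direction $a-b$, and the $b$-walls decrease in direction $b-a$. So $\C$ has no integer point of level $t+1$, which proves the first claim.

For the second claim, let the greedy path be at $z\in\C$ with $z\le q$ and $z\ne q$. If $z$ agrees with $q$ in one coordinate, then the path goes straight to $q$ and stays in $\C$ by convexity. Otherwise, both $z+a\le q$ and $z+b\le q$. If $z+a\notin\C$, then an $a$-wall is negative at $z+a$, because $a$ increases the $b$-walls. Since $|z|$ is not blocked, no $b$-wall is negative at $z+b$. No $a$-wall is negative there either, because $b$ increases them. Thus $z+b\in\C$.
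\end{proof}

\subsection{A Normal Form for Plans}
Consider the plans that start with $a$ and have at least three blocks. If there is one, then there is a least $i_0\ge1$ such that $a^{i_0}b$ is executable. Let $p:=(i_0,0)$. This point is a turn of $a^{i_0}b$, so $p\in\C$. Let $t^*$ be the least blocked level that is at least $|p|$, or $\infty$ if there is none. For $q\in\Z^2$, $j\ge1$ and $\{e,f\}=\{a,b\}$, consider the condition
\begin{equation}\label{eq:nf}
q\ge p,\qquad q\in\C,\qquad |q|\le t^*,\qquad ef^jg\text{ is executable from the situation at }q.
\end{equation}

\begin{lemma}\label{lem:nf}
If \eqref{eq:nf} holds and $l$ is the greedy path from $p$ to $q$, then $a^{i_0}\,l\,ef^jg$ is a plan. Every plan that starts with $a$ and has at least three blocks has the same action counts as a plan of this form.
\end{lemma}
\begin{proof}
Assume \eqref{eq:nf}. By Lemma~\ref{lem:corridor}, $l$ leads to $q$ inside $\C$, so its steps satisfy the mixed preconditions. The rising preconditions of $a$ hold at the origin, and those of $b$ hold at $p$. Hence they all hold at every point $z\ge p$. The falling preconditions of $e$ hold at $q$, and those of $f$ hold at $q+e$. Hence they all hold at every point $z\le q$. So $l$ is executable from $p$.

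Conversely, take a plan that starts with $a$ and has at least three blocks. Write its end as $ef^jg$, where $f^j$ is the last block, and let $q$ be the point before this $e$. The first turn is $(i,0)$ for some $i\ge i_0$, so the plan passes through $p$. The point $q$ lies between the first and the last turn. Since $p$ and all turns lie in $\C$, convexity shows that the plan stays in $\C$ from $p$ to $q$. Lemma~\ref{lem:corridor} gives $|q|\le t^*$, so \eqref{eq:nf} holds.
\end{proof}

\subsection{Concatenation}
\begin{lemma}\label{lem:macro}
If the greedy path from $p$ to $q$ stays in $\C$ and ends in $q$, then a macro system for it can be computed in time polynomial in the size of the IAP, $p$ and $q$.
\end{lemma}
\begin{proof}
Solving the $k$ different $a$-walls for $z_a$ gives constraints $z_a\le\phi_i(z_b)$ with increasing affine functions $\phi_1,\dots,\phi_k$. The last point of the greedy path in the row $z_b=s$ has $z_a=\lfloor\min(q_a,\phi_1(s),\dots,\phi_k(s))\rfloor$. The rows split into at most $k+1$ intervals, on each of which one argument attains the minimum. We treat the first row of each interval and the very last row separately. The path is then a concatenation of $O(k+1)$ words, each of which is a power of an action or has the form
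\[
\prod_{s=1}^{n}U^{F(s)-F(s-1)}V,\qquad F(s)=\Big\lfloor\frac{\mu s+\xi}{\nu}\Big\rfloor,
\]
with $U=a$, $V=b$ and integers $\mu\ge0$ and $0\le\xi<\nu$.

We compress such a word for arbitrary macros $U$ and $V$. If $\mu\ge\nu$, we replace $V$ by the new macro $U^{\lfloor\mu/\nu\rfloor}V$ and $\mu$ by $\mu\bmod\nu$. If now $F(n)=0$, the word is $V^n$. Otherwise $0<\mu<\nu$, and the $t$-th $U$ is preceded by exactly $G(t):=\lfloor(\nu t-\xi-1)/\mu\rfloor$ copies of $V$. So the word equals
\[
V^{G(1)}U\cdot\prod_{t=2}^{F(n)}V^{G(t)-G(t-1)}U\cdot V^{\,n-G(F(n))}.
\]
After shifting the index and reducing the constant modulo $\mu$, the middle factor has the form above, with $(U,\mu)$ and $(V,\nu)$ exchanged. The recursion follows Euclid's algorithm on $(\mu,\nu)$. It has logarithmically many steps, and each step adds a constant number of macros.
\end{proof}

\begin{theorem}\label{th:two}
For IAPs with at most two actions and any number of registers, plan existence is decidable in polynomial time. Given non-negative rational action costs, a macro system for a cheapest plan can be computed in polynomial time whenever a plan exists.
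\end{theorem}
\begin{proof}
The plans with at most two blocks are described by a constant number of ILPs with at most two variables. For the remaining plans that start with $a$, we use Lemma~\ref{lem:nf}. The number $i_0$ is the optimum of an ILP with one variable. The level $t^*$ is found by solving one ILP in the two variables $z_a,z_b$ for each pair of an $a$-wall and a $b$-wall. For each of the two choices of $e$, condition~\eqref{eq:nf} is an ILP in the three variables $q_a,q_b,j$, and the cost of the plan is affine in these variables. Plans that start with $b$ are symmetric. Lenstra's theorem solves all these ILPs in polynomial time. We take the cheapest solution and write it down using Lemma~\ref{lem:macro}.
\end{proof}

\section{Computing with a Single Inequality}\label{sec:window}
We now prepare the case of three actions with an undecidable problem about two streams of bits. A \emph{stream} is an integer sequence $x_0,x_1,\dots$ with finitely many non-zero entries.

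\begin{definition}
A \emph{window} consists of $m\in\N$ and coefficients $\varphi_j,\psi_j\in\{-1,0,1\}$ for $0\le j\le m$. For streams $x,y$ and $i\in\N$, let
\[
W_i:=\sum_{j=0}^m(\varphi_jx_{i+j}+\psi_jy_{i+j}).
\]
A \emph{solution} for a finite non-empty set $Z\subseteq\N$ is a pair of streams $x,y$ with entries in $\{0,1\}$ such that
\begin{align}
&|W_i|\le1&&\text{for all }i\in\N,\label{eq:win}\\
&y_{2n+1}=x_n\quad\text{and}\quad y_{2n}=x_n-\mathbf 1_Z(n)&&\text{for all }n\in\N.\label{eq:copy}
\end{align}
It is \emph{clean} iff $x_i=y_i=0$ for all $i\le m$.
\end{definition}

Condition~\eqref{eq:copy} makes $y$ a copy of $x$ at half speed. It also forces $x_n=1$ for $n\in Z$. So the window sees $x$ near position $i$ and near position $i/2$ at the same time. These will be the two ends of a queue.

\subsection{Queue Machines}
\begin{definition}
A \emph{queue machine} has finite sets $Q$ of states and $\Gamma$ of letters, a start state, and a partial function $\Delta:Q\times\Gamma\to Q\times\Gamma\times\Gamma$. We index an input of length $\ell$ as $\gamma_\ell\cdots\gamma_{2\ell-1}$, and let $q_\ell$ be the start state. For $k=\ell,\ell+1,\dots$, we put
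\[
(q_{k+1},\gamma_{2k},\gamma_{2k+1}):=\Delta(q_k,\gamma_k).
\]
The machine \emph{halts at $K$} if $\Delta(q_K,\gamma_K)$ is undefined. If it never halts, we put $K:=\infty$.
\end{definition}

Thus each step removes one letter from the front of the queue and appends two. Fix a universal Turing machine $\mathcal U$. We assume that its tape is infinite to the right, and that it starts on a left end marker in a non-halting state. The next lemma is the standard simulation of a tape by a queue.

\begin{lemma}\label{lem:queue}
There are a queue machine and a computable map from inputs $\omega$ of $\mathcal U$ to inputs of the queue machine such that always $\ell\ge4$ and $K\ge2\ell$, and $K$ is finite iff $\mathcal U$ halts on $\omega$.
\end{lemma}
\begin{proof}
Write a configuration as $c_0\cdots c_n\#$, where the scanned cell is annotated with the state. We start with $n\ge3$ and add one blank cell per step, so the head never reaches $\#$. Each cell of the next configuration is a function $H$ of that cell and its two neighbors, where $\#$ also serves as the left neighbor of $c_0$.

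The queue machine has an extra padding letter $\circ$, with $\Delta(q,\circ):=(q,\circ,\circ)$. Its state stores the last two other letters that it has read. For $c''\ne\circ$, let
\[
\Delta((c,c'),c''):=\begin{cases}
\text{undefined}&\text{if $c'$ carries a halting state,}\\
((c',c''),\ \mathrm{blank},\ \#)&\text{if }c'=\#,\\
((c',c''),\ H(c,c',c''),\ \circ)&\text{otherwise.}
\end{cases}
\]
The start state is $(\#,c_0)$, which does not depend on $\omega$, and the input is the rest $c_1\cdots c_n\#$ of the initial configuration. Apart from padding, the machine appends the successive configurations of $\mathcal U$, and it halts iff one of them is halting. In its first $\ell$ steps, $c'$ ranges over the initial configuration, so $K\ge2\ell$.
\end{proof}

\subsection{From Queues to Windows}
Fix this queue machine. A \emph{tile} is an element of $\T:=Q\times\Gamma\times\{0,1\}\times\{0,1\}$. Let $\tau=(q,\gamma,r,s)$ and $\tau'=(q',\gamma',r',s')$ be tiles. If $\Delta(q,\gamma)=(\bar q,\bar\gamma_0,\bar\gamma_1)$, we write
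\[
\tau\to\tau'\ \text{ iff }\ q'=\bar q\text{ and }r'\ne r,\qquad\qquad
\tau\Rightarrow\tau'\ \text{ iff }\ \gamma'=\bar\gamma_{r'}\text{ and }s'\ne s.
\]
If $\Delta(q,\gamma)$ is undefined, neither relation holds. Both relations are irreflexive. We describe a run by the tiles
\[
\tau_k:=(q_k,\ \gamma_k,\ k\bmod2,\ \lfloor\log_2k\rfloor\bmod2)\qquad\text{for integers }\ell\le k\le K.
\]
For $2\ell\le k\le K$, the definitions give the following property:
\begin{equation}\label{eq:tile}
\tau_k\text{ is the unique tile }\tau'\text{ with }\tau_{k-1}\to\tau'\text{ and }\tau_{\lfloor k/2\rfloor}\Rightarrow\tau'.
\end{equation}

We encode tiles by positions. Assign distinct \emph{offsets} $o(\tau)\in\{10^1,\dots,10^{|\T|}\}$ to the tiles, and let $L:=10^{|\T|+1}$. Writing $r(\tau)$ for the third component of $\tau$, define
\[
D:=\{L+o(\tau')-o(\tau):\tau\to\tau'\},\qquad
E:=\{r(\tau')L+o(\tau')-2o(\tau):\tau\Rightarrow\tau'\}.
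\]
These sets do not depend on the input. For a run, let $n_k:=kL+o(\tau_k)$ and $N:=\{n_k:\ell\le k\le K\}$. All elements of $D$, $E$ and $N$ are even.

\begin{lemma}\label{lem:sets}
For every run:
\begin{enumerate}
\item If $2\ell\le k\le K$, then $n_k-n_{k-1}\in D$ and $n_k-2n_{\lfloor k/2\rfloor}\in E$.
\item Each integer has at most one representation $n+d$ with $n\in N$, $d\in D$, and at most one representation $2n+e$ with $n\in N$, $e\in E$.
\item An integer that has representations of both kinds belongs to $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:tile}. For the second, all offsets are at most $L/10$. So $n_i+d$ is within $3L/10$ of $(i+1)L$, and $2n_j+e$ is within $3L/10$ of $2jL$ or $(2j+1)L$. Hence the sums determine $i$ and $j$.

For the third claim, let $n_i+d=2n_j+e$, where $d$ comes from $\tau\to\tau'$ and $e$ comes from $\rho\Rightarrow\rho'$. Rearranging gives
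\[
(i+1)L+o(\tau_i)+o(\tau')+2o(\rho)=(2j+r(\rho'))L+o(\tau)+o(\rho')+2o(\tau_j).
\]
No carries occur in the decimal digits below $L$. Hence $i+1=2j+r(\rho')$, and
\[
\{\tau_i,\tau',\rho,\rho\}=\{\tau,\rho',\tau_j,\tau_j\}\quad\text{as multi-sets.}
\]
If $\rho\ne\tau_j$, then $\rho$ can occur twice on the right only if $\rho'=\rho$, which contradicts irreflexivity. So $\rho=\tau_j$ and $\{\tau_i,\tau'\}=\{\tau,\rho'\}$. Since $\tau\ne\tau'$, we get $\tau=\tau_i$ and $\tau'=\rho'$. Thus $\tau_i\to\tau'$, which implies $i<K$. Moreover, $\tau_j\Rightarrow\tau'$ with $j=\lfloor(i+1)/2\rfloor$, and $i+1\ge2\ell$. By \eqref{eq:tile}, $\tau'=\tau_{i+1}$, and therefore $n_i+d=n_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:hard}
There are a window and a computable map $\omega\mapsto Z$ with the following properties. If $\mathcal U$ halts on $\omega$, then $Z$ has a clean solution. Otherwise, $Z$ has no solution.
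\end{lemma}
\begin{proof}
Let $m:=3L$, and choose the coefficients so that
\begin{equation}\label{eq:W}
W_i=\sum_{d\in D}x_{n-d}+\sum_{e\in E}y_{n+1-e}-x_n,\qquad\text{where }n=i+2L.
\end{equation}
This is a window, because $D\subseteq[0.9L,1.1L]$ and $E\subseteq[-0.2L,1.1L]$. Let $Z:=\{n_k:\ell\le k<2\ell\}$. This set is defined since $K\ge2\ell$, and it is computed by running the queue machine for $\ell$ steps.

Suppose that $K$ is finite. Let $x$ be the indicator of $N$, and define $y$ by \eqref{eq:copy}. Since $Z\subseteq N$, both are streams of bits. They vanish up to position $m$, since $\min N>4L$. Let $n$ be even. Then $y_{n+1-e}=x_{(n-e)/2}$, so the two sums in \eqref{eq:W} count the two kinds of representations of $n$. By Lemma~\ref{lem:sets}, each sum is at most $1$, and $x_n=1$ if both are $1$. So $|W_i|\le1$. Now let $n$ be odd. Then $x_n$ and the first sum vanish. The second sum is at most $\sum_{e}x_{(n+1-e)/2}$, which is at most $1$ by Lemma~\ref{lem:sets} applied to $n+1$. So $x,y$ is a clean solution.

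Suppose that $K=\infty$, and let $x,y$ be a solution. We show by induction that $x_{n_k}=1$ for all $k\ge\ell$. For $k<2\ell$, this follows from \eqref{eq:copy}. For $k\ge2\ell$, take $n=n_k$ in \eqref{eq:W}. By Lemma~\ref{lem:sets}, the first sum contains the term $x_{n_{k-1}}=1$, and the second contains $y_{2n_{\lfloor k/2\rfloor}+1}=x_{n_{\lfloor k/2\rfloor}}=1$. Hence $1\ge W_i\ge2-x_{n_k}$, and $x_{n_k}=1$. So $x$ has infinitely many non-zero entries, a contradiction.
\end{proof}

\section{Three Actions}\label{sec:three}
We turn a window into a domain with actions $a,b,c$ and registers $u,v,w$. It is convenient to use rational effects, bounds and initial values. We will multiply all of them by a common denominator at the end.

\subsection{The Domain}
Let $\lambda:=1000(m+1)$, and store the window in the two numbers
\[
\alpha:=100+\sum_{j=0}^m\psi_j\lambda^{-j-1},\qquad
\beta:=10\lambda-\sum_{j=0}^m\varphi_j\lambda^{-2j-1}.
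\]
Both sums have absolute value less than $1/(\lambda-1)$. Further, let
\[
\kappa:=\frac{\beta}{\lambda\alpha},\qquad
\theta:=\frac{\lambda(\lambda-2)}{\beta-2\alpha},\qquad
\eta:=\frac{3}{2\lambda}.
\]
We will use the following estimates, which follow from $\lambda\ge1000$:
\begin{equation}\label{eq:est}
99<\alpha<101,\qquad 9\lambda<\beta-2\alpha<10(\lambda-2),\qquad \beta<11\lambda,\qquad 0<\kappa<\tfrac19,\qquad \tfrac{\lambda}{10}<\theta<\tfrac{\lambda}{9}.
\end{equation}

\begin{definition}\label{def:dom}
The \emph{window domain} has the following actions, where the goal $g_t$ depends on a number $t$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c||l||c|c|c}
&preconditions&effect on $u$&effect on $v$&effect on $w$\\\hline\hline
$a$&$[u\ge-\frac12],\ [w\le\eta]$&$-1$&$2-\kappa$&$-(\beta-2\alpha)$\\\hline
$b$&$[v\ge\frac12-\kappa],\ [u\le\frac32]$&$\lambda-\theta\alpha$&$-(1-\kappa)$&$\beta-\alpha$\\\hline
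$c$&$[w\ge1-\eta],\ [v\le\frac32]$&$\theta$&$-\lambda/\alpha$&$-1$\\\hline
$g_t$&$[u=t],\ [v\le-1],\ [w=0]$&$0$&$0$&$0$
\end{tabular}
\end{center}
The initial situation $S_0$ has $w=\alpha-100$, $\ v=1-100\lambda/\alpha$ and $u=\lambda-1-\theta(\alpha-100)$.
\end{definition}

To understand these numbers, we again describe situations by counts. We start counting at $p^*:=(1,1,100)$ and not at the origin. For $p=(p_a,p_b,p_c)\in\Z^3$, let
\[
X(p):=p_a-p_b,\qquad Y(p):=2p_a-p_b.
\]
Then the registers have the values
\begin{equation}\label{eq:regs}
\begin{aligned}
w(p)&=\alpha Y(p)-\beta X(p)-p_c,\\
v(p)&=Y(p)-\kappa X(p)-\tfrac{\lambda}{\alpha}p_c,\\
u(p)&=(\lambda-1)\big(Y(p)-(\lambda+1)X(p)\big)-\theta w(p).
\end{aligned}
\end{equation}
Indeed, $X(p^*)=0$ and $Y(p^*)=1$, so \eqref{eq:regs} gives $S_0$ at $p^*$. The coefficients of $p_a,p_b,p_c$ in \eqref{eq:regs} are the effects in the table. For $u$, this uses $\theta(\beta-2\alpha)=\lambda^2-2\lambda$.

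\begin{example}
For the window with $m=0$ and $\varphi_0=\psi_0=0$, we have $\lambda=1000$ and initially $(u,v,w)=(999,-999,0)$. The list $a^{999}b^{999}c^{99900}$ is executable. Its blocks bring $u$, $v$ and $w$ to zero, one after the other. It ends in $(999000,-999000,0)$, having multiplied $Y$ by $\lambda$.
\end{example}

\subsection{Rounds}
We assign an interval to each register:
\[
I_u:=[-\tfrac32,\tfrac32],\qquad I_v:=[-\tfrac12,\tfrac32],\qquad I_w:=[-\eta,\eta].
\]
The lower precondition of $a$ says that $u\ge\min I_u$ holds after the step. The lower preconditions of $b$ and $c$ say the same for $v$ and $w$. The upper precondition of each action says that the register of its cyclic predecessor does not exceed its interval.

\begin{lemma}\label{lem:rounds}
Let $t<0$. An action list is a plan for $g_t$ iff it has the form $(a^+b^+c^+)^Tg_t$ with $T\ge1$ and satisfies the following:
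\begin{itemize}
\item $u\in I_u$ after each $a$-block, $v\in I_v$ after each $b$-block, and $w\in I_w$ after each $c$-block;
\item $u=t$ and $w=0$ after the last block.
\end{itemize}
\end{lemma}
\begin{proof}
Initially, $w\in I_w$, $v<-1$ and $u>0$. So neither $b$, $c$ nor $g_t$ is applicable. By \eqref{eq:est}, we also have the following.
\begin{itemize}
\item After $a$, we have $w\le\eta-9\lambda$. So neither $c$ nor $g_t$ is applicable.
\item After $b$, we have $u\le\frac32-8\lambda$ and $v\ge-\frac12$. So neither $a$ nor $g_t$ is applicable.
\item After $c$, we have $v\le\frac32-9$. So $b$ is not applicable, and $[v\le-1]$ holds.
\end{itemize}
Hence every plan has the stated form. At the end of a block, the lower end of the interval is respected because of the last action of the block. The upper end is respected because of the next action, which may be $g_t$.

Conversely, take a list with the stated properties. Each $a$-block starts with $w\le\eta$ and ends with $u\ge-\frac32$. Since $a$ decreases $w$ and decreases $u$ by $1$, both of its preconditions hold before every step of the block. The same argument applies to $b$, which decreases $u$ and $v$, and to $c$, which decreases $v$ and $w$. Finally, $g_t$ is applicable by the third item above.
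\end{proof}

A \emph{round} is a factor consisting of an $a$-block, a $b$-block and a $c$-block. If it leads from $p$ to $p'$, then its blocks end at $(p_a',p_b,p_c)$, $(p_a',p_b',p_c)$ and $p'$. The next lemma shows that the first two blocks append one digit to $X$ and one to $Y$.

\begin{lemma}\label{lem:digits}
Let $p,p'\in\Z^3$ with $w(p)\in I_w$. Let $x:=X(p')-\lambda^2X(p)$ and $y:=Y(p')-\lambda Y(p)$. Then
\[
u(p_a',p_b,p_c)\in I_u\ \text{ and }\ v(p_a',p_b',p_c)\in I_v
\qquad\text{iff}\qquad
|x-y|\le1\ \text{ and }\ y\in\{0,1\}.
\]
\end{lemma}
\begin{proof}
We have $p_a=Y(p)-X(p)$, and likewise for $p'$. Since $a$ has effect $-1$ on $u$, \eqref{eq:regs} gives
\[
u(p_a',p_b,p_c)=u(p)+p_a-p_a'=\lambda Y(p)-\lambda^2X(p)-\theta w(p)-p_a'=x-y-\theta w(p).
\]
Here $|\theta w(p)|<\frac16$, and $x-y$ is an integer. So this value lies in $I_u$ iff $|x-y|\le1$.

Next, we substitute $p_c=\alpha Y(p)-\beta X(p)-w(p)$ and use $\lambda\beta/\alpha=\kappa\lambda^2$:
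\[
v(p_a',p_b',p_c)=Y(p')-\kappa X(p')-\tfrac\lambda\alpha p_c=y-\kappa x+\tfrac\lambda\alpha w(p).
\]
If $|x-y|\le1$, this value differs from $(1-\kappa)y$ by less than $\frac19+\frac1{66}<\frac17$. Since $\frac89<1-\kappa<1$, it lies in $I_v$ for $y\in\{0,1\}$. It exceeds $\frac{16}9-\frac17>\frac32$ for $y\ge2$, and it is below $-\frac89+\frac17<-\frac12$ for $y\le-1$.
\end{proof}

The third block can end with $w\in I_w$ only if $\alpha Y-\beta X$ is close to an integer. This is how it evaluates the window. For streams $x,y$, let
\[
X_i:=\sum_{j\ge0}x_{i+j}\lambda^{2j},\qquad Y_i:=\sum_{j\ge0}y_{i+j}\lambda^{j}.
\]

\begin{lemma}\label{lem:test}
Let all entries of the streams $x,y$ have absolute value at most $2$. Then $\alpha Y_i-\beta X_i$ is within distance $\eta$ of an integer iff $|W_i|\le1$. If $x_j=y_j=0$ for all $j\le m$, then $\alpha Y_0-\beta X_0$ is an integer.
\end{lemma}
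\begin{proof}
Modulo $1$, we have
\[
\alpha Y_i-\beta X_i\equiv\sum_{j=0}^m\big(\psi_j\lambda^{-j-1}Y_i+\varphi_j\lambda^{-2j-1}X_i\big),
\]
and
\[
\lambda^{-j-1}Y_i\equiv\frac1\lambda\sum_{s=0}^jy_{i+j-s}\lambda^{-s},\qquad
\lambda^{-2j-1}X_i\equiv\frac1\lambda\sum_{s=0}^jx_{i+j-s}\lambda^{-2s}.
\]
This proves the second claim. For the first, the terms with $s=0$ add up to $W_i/\lambda$. Thus $\alpha Y_i-\beta X_i\equiv(W_i+\varepsilon)/\lambda$, where $|\varepsilon|\le4(m+1)/(\lambda-1)<\frac12$. Since $|W_i|\le4(m+1)$, we have $|W_i+\varepsilon|/\lambda<\frac12$, so this is the distance to the nearest integer. As $W_i$ is an integer, the distance is at most $3/(2\lambda)$ iff $|W_i|\le1$.
\end{proof}

\subsection{Plans and Solutions}
For a finite non-empty set $Z\subseteq\N$, let
\[
t_Z:=-(\lambda-1)\sum_{n\in Z}\lambda^{2n}<0.
\]
By \eqref{eq:regs}, if $w(p)=0$, then $u(p)=t_Z$ is equivalent to
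\begin{equation}\label{eq:final}
Y(p)=(\lambda+1)X(p)-\sum_{n\in Z}\lambda^{2n}.
\end{equation}

\begin{lemma}\label{lem:sound}
If there is a plan for $g_{t_Z}$, then $Z$ has a solution.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rounds}, the plan consists of $T\ge1$ rounds. Let $p^i$ be the point at which $i$ rounds remain, so $p^T=p^*$. We have $w(p^i)\in I_w$ for all $0\le i\le T$. For $i<T$, let
\[
x_i:=X(p^i)-\lambda^2X(p^{i+1}),\qquad y_i:=Y(p^i)-\lambda Y(p^{i+1}).
\]
Let $x_T:=0$, $y_T:=1$, and $x_i:=y_i:=0$ for $i>T$. Then $X(p^i)=X_i$ and $Y(p^i)=Y_i$ for $i\le T$. By Lemma~\ref{lem:digits}, $y_i\in\{0,1\}$ and $|x_i|\le2$.

For $i\le T$, the number $\alpha Y_i-\beta X_i$ is within $\eta$ of the integer $p^i_c$. So $|W_i|\le1$ by Lemma~\ref{lem:test}. For $i>T$, we have $W_i=0$. This proves \eqref{eq:win}.

Equation~\eqref{eq:final} holds at $p^0$, and it reads
\[
\sum_{n\ge0}\big(y_{2n}-x_n+\mathbf 1_Z(n)\big)\lambda^{2n}+\sum_{n\ge0}\big(y_{2n+1}-x_n\big)\lambda^{2n+1}=0.
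\]
All coefficients are integers of absolute value at most $4<\lambda$. The lowest non-zero one would have to be divisible by $\lambda$, so they all vanish. This proves \eqref{eq:copy}, which also shows that each $x_n=y_{2n+1}$ is a bit.
\end{proof}

\begin{lemma}\label{lem:complete}
If $Z$ has a clean solution, then there is a plan for $g_{t_Z}$.
\end{lemma}
\begin{proof}
Let $x,y$ be a clean solution. Since $Z\ne\emptyset$, \eqref{eq:copy} shows that $y$ is not zero. Let $T$ be the largest index with $y_T=1$, so $T>m$. For $n\ge T$, we have $x_n=y_{2n+1}=0$. Thus $X_T=0$ and $Y_T=1$. For $0\le i\le T$, let
\[
p^i:=\big(Y_i-X_i,\ \ Y_i-2X_i,\ \ \text{the integer nearest to }\alpha Y_i-\beta X_i\big).
\]
Then $X(p^i)=X_i$, $Y(p^i)=Y_i$ and $p^T=p^*$.

We first check that the counts increase. From $y_{2n+1}=x_n$ we get $\lambda X_0\le Y_0$. Hence $\lambda X_i\le\lambda X_0/\lambda^{2i}\le Y_0/\lambda^i$. Since $\lambda X_i$ is an integer and $Y_i=\lfloor Y_0/\lambda^i\rfloor$, it follows that $0\le\lambda X_i\le Y_i$. With $Y_i\ge1$ and \eqref{eq:est}, this gives
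\[
\tfrac12Y_i\le p_b^i\le p_a^i\le Y_i,\qquad 80\,Y_i\le p_c^i\le110\,Y_i.
\]
For $i<T$, we have $Y_i\ge\lambda Y_{i+1}$, so every coordinate of $p^i$ is strictly larger than that of $p^{i+1}$. Therefore there is a list of the form $(a^+b^+c^+)^Tg_{t_Z}$ whose rounds pass through $p^T,\dots,p^0$.

By \eqref{eq:win} and Lemma~\ref{lem:test}, $w(p^i)\in I_w$ for all $i$, and $w(p^0)=0$ because the solution is clean. Since $x_i$ and $y_i$ are bits, Lemma~\ref{lem:digits} shows that $u\in I_u$ after each $a$-block and $v\in I_v$ after each $b$-block. Condition~\eqref{eq:copy} gives \eqref{eq:final} at $p^0$, so $u(p^0)=t_Z$. By Lemma~\ref{lem:rounds}, the list is a plan.
\end{proof}

\begin{theorem}\label{th:three}
There are three actions over three integer registers, each with one lower and one upper bound as its only preconditions, an initial situation, and goals $g_t$ for $t\in\Z$ that differ only in the value $t$ required of one register, such that
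\[
\{t\in\Z:\text{there is a plan for }g_t\}
\]
is many-one complete for the recursively enumerable sets. In particular, plan existence for IAPs with three actions is undecidable.
\end{theorem}
\begin{proof}
Take the window of Lemma~\ref{lem:hard} and its window domain. By Lemmata~\ref{lem:hard}, \ref{lem:sound} and~\ref{lem:complete}, $\mathcal U$ halts on $\omega$ iff there is a plan for $g_{t_Z}$, and $t_Z$ is computable from $\omega$. Now multiply all effects, bounds and initial values by a common positive denominator $\Lambda$, which does not depend on $\omega$. This gives an integer domain with the same plans, in which the required value of $u$ is $\Lambda t_Z$. The displayed set is recursively enumerable because plans can be enumerated and checked.
\end{proof}

The input can also be moved from the goal to the initial situation.

\begin{corollary}
There is one IAD with three actions, a fixed goal and four registers for which plan existence is undecidable when only the initial value of one register varies.
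\end{corollary}
\begin{proof}
In the domain of Theorem~\ref{th:three}, add a register $u'$ on which all actions have the same effect as on $u$. Give it the initial value $S_0(u)-t$, and replace $[u=t]$ by $[u'=0]$ in the goal.
\end{proof}

\begin{corollary}\label{cor:bound}
In the domain of Theorem~\ref{th:three}, there is no computable function $B$ such that every solvable goal $g_t$ has a plan with at most $B(t)$ blocks. There is also none such that every solvable $g_t$ has a plan represented by a macro system of size at most $B(t)$.
\end{corollary}
\begin{proof}
A bound on the blocks would reduce plan existence to finitely many ILPs. A bound on the size would leave finitely many macro systems to expand and check. Both contradict Theorem~\ref{th:three}.
\end{proof}

\section{Conclusion}
Table~\ref{tab:comp} compares the two cases. Plans over two actions can have exponentially many blocks. However, apart from its two ends, a plan can always be rearranged into a greedy walk through a corridor, and concatenation compresses this walk. With a third action, even plans that visit the actions in a fixed cyclic order can carry an arbitrary computation. In that case, the number of rounds is the only obstacle to a decision procedure, since everything else is an ILP.

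\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Actions (without goal)&Registers&Plan existence&Smallest plan with macros\\\hline
$\le2$&any number&P&polynomial size\\\hline
$\ge3$&$\ge3$&r.e.-complete&no computable bound\\\hline
\end{tabular}
\caption{Integer addition planning by the number of ground actions.}
\label{tab:comp}
\end{table}

\section{Future Work}
Our three actions use two preconditions each, and we do not know whether one precondition each would suffice. The constants in our domain are very large, so it also remains open how many actions are needed when all effects are in $\{-1,0,1\}$. Finally, our goal leaves the value of $v$ open. If the goal fixes all registers and the three effect vectors are linearly independent, then the action counts are determined and plan existence is decidable. The case of three linearly dependent effects and a fully specified goal is not settled by our results.

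\end{document}
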